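# When Does Polyak Momentum Minimize the Expected Running Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scieur & Pedregosa (2020) showed that Polyak momentum is asymptotically optimal for the expected *error* on random quadratics, for every gapless spectral density. We ask whether it is also optimal for the expected *running time*. We determine the smallest expected number of iterations needed to reach and keep a given accuracy, with its exact leading constant. Polyak momentum attains it if and only if one eigenvalue can be picked from each instance so that its law is an explicit harmonic measure. This fails for every finite-dimensional model with bounded spectral density. On large least-squares problems with a random aspect ratio, the optimal constant is asymptotic to $\log^2\kappa/\pi$, against $\sqrt\kappa/2$ for Polyak momentum. We also solve the problem for the first time the accuracy is reached.

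## 1. Introduction

The average-case complexity of an algorithm usually means its expected running time. The average-case optimal methods of quadratic optimization minimize a different quantity, the expected squared error after $t$ iterations. For that criterion, Scieur & Pedregosa (2020) proved a universality theorem: if the expected spectral density is positive on $[\ell,L]$, the optimal method converges to Polyak momentum and has its worst-case rate.

The two criteria weigh instances very differently. Errors decay exponentially, so their mean is eventually decided by the slowest instances, however rare. In the mean running time, a rare instance keeps a small weight. It is therefore unclear whether universality survives.

**Contributions.** We find the method with pre-defined coefficients that minimizes the expected running time, to leading order as the accuracy $\varepsilon$ tends to zero.

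> **Main result 1 (informal)** The optimal expected time to reach and keep accuracy $\varepsilon$ is given by a convex problem over step-size distributions, which has a unique solution. Polyak momentum is optimal **if and only if** one can select an eigenvalue of the random Hessian whose density is
> $$\omega'(\lambda)=\frac{\sqrt{\ell L}}{\pi\lambda\sqrt{(L-\lambda)(\lambda-\ell)}}.\tag{1}$$
> See Theorems 3.1 and 3.2.

> **Main result 2 (informal)** For the first time accuracy $\varepsilon$ is reached, Polyak momentum is optimal if and only if almost every instance has spectrum $[\ell,L]$. In dimension $d$, the optimum is $d^2\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for **every** joint density of the eigenvalues. See Theorem 3.3.

**Paper organization.** §2 sets up the problem, §3 states the main theorems and §4 applies them to least squares. After a sketch in §5, §6 collects the tools and §7 gives the proofs.

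### 1.1. Related work

Pedregosa & Scieur (2020), Scieur & Pedregosa (2020) and Cunha et al. (2022) optimize the expected error at a fixed time. Paquette et al. (2020) study halting times of given methods when the spectrum has a deterministic large-dimensional limit. The halting time then concentrates, so the two criteria agree. We optimize over methods and let the spectrum remain random.

Describing matrix iterations by logarithmic potentials is classical (Driscoll et al., 1998). Pronzato & Zhigljavsky (2011), Kalousek (2017) and Altschuler & Parrilo (2024) study step-size distributions in the worst case, where arcsine inverse steps are optimal because they equalize the rate over the spectrum. Our variational problem is an average-case counterpart of theirs, and our lower bound covers all methods with pre-defined coefficients.

Arjevani & Shamir (2016) prove dimension-free lower bounds of order $\sqrt\kappa\log(1/\varepsilon)$ for oblivious methods. These concern the worst instance at a fixed time. Theorem 3.3 shows that they do not extend to halting times.

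The selection inequality below is due to Artstein (1983). Our use of Cauchy–Schwarz in (5) resembles the guessing inequality of Arikan (1996). Grid search over unknown parameters is a standard device (see Roulet & d'Aspremont, 2017).

**Notation.** We write $I=[\ell,L]$ with $0<\ell<L$, and
$$\mathcal S=[1/L,1/\ell],\quad \kappa=\frac L\ell,\quad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad g=\log\frac1\rho,\quad \Lambda=\log\frac1\varepsilon,\quad b_n=\sum_{t=1}^n\frac1t .$$
The density of the absolutely continuous part of a measure $\sigma$ is $\sigma'$. The probability measure $\omega$ on $I$ with density (1) is the harmonic measure of $I$ seen from $0$.

## 2. Average-Case Running Time

### 2.1. Setting

We minimize $f(\boldsymbol x)=\frac12\langle \boldsymbol x-\boldsymbol x^\star,\boldsymbol H(\boldsymbol x-\boldsymbol x^\star)\rangle$, where $(\boldsymbol H,\boldsymbol x_0,\boldsymbol x^\star)$ is random and $\boldsymbol H$ is self-adjoint with spectrum in $I$. The space is $\mathbb R^d$ or, to include large-dimensional limits, a Hilbert space.

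Let $\mu_{\boldsymbol H}$ be the spectral measure of $\boldsymbol H$ at the unit vector along $\boldsymbol x_0-\boldsymbol x^\star$. Let $K$ be its support and $\mu=\mathbb E\mu_{\boldsymbol H}$. In finite dimension, $\mu_{\boldsymbol H}=\sum_i w_i\delta_{\lambda_i}$, and $K$ is the spectrum when all $w_i>0$.

**Assumption 1.** (a) The measure $\mu$ has a density, positive a.e. on $I$. (b) Almost surely, $K$ is a finite union of points and intervals, and $\mu_{\boldsymbol H}'>0$ a.e. on these intervals.

Part (a) is the gapless condition of Scieur & Pedregosa, and (b) is automatic in finite dimension. We assume both throughout.

A *method* sets $\boldsymbol x_t-\boldsymbol x_0$ to a pre-defined linear combination of $\nabla f(\boldsymbol x_0),\dots,\nabla f(\boldsymbol x_{t-1})$. The coefficients may depend on the law of the problem, but not on the instance. Unless stated otherwise, they do not depend on $\varepsilon$. The relative error satisfies
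$$e_t^2:=\frac{\|\boldsymbol x_t-\boldsymbol x^\star\|^2}{\|\boldsymbol x_0-\boldsymbol x^\star\|^2}=\int P_t^2\,d\mu_{\boldsymbol H},$$
where $P_t$ is a *residual polynomial*: $\deg P_t\le t$ and $P_t(0)=1$.

Conversely, any real residual polynomials with $\deg P_t=t$ define a method, because $P_t-1$ is then a combination of $\lambda P_0,\dots,\lambda P_{t-1}$.

The heavy-ball method is $\boldsymbol x_{t+1}=\boldsymbol x_t-h\nabla f(\boldsymbol x_t)+m(\boldsymbol x_t-\boldsymbol x_{t-1})$, with $\boldsymbol x_{-1}=\boldsymbol x_0$. *Polyak momentum* (Polyak, 1964) is the choice $m=\rho^2$, $h=4/(\sqrt L+\sqrt\ell)^2$.

**Definition 1.** The *running time*, *halting time* and *cost* of a method are
$$S_\varepsilon=\min\{t: e_s\le\varepsilon\ \ \forall s\ge t\},\qquad T_\varepsilon=\min\{t:e_t\le\varepsilon\},\qquad C=\limsup_{\varepsilon\to0}\frac{\mathbb E S_\varepsilon}{\Lambda}.$$

### 2.2. Step-size laws

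A *step-size law* is a probability measure $\nu$ on $\mathcal S$. Define
$$U_\nu(\lambda)=-\int\log|1-h\lambda|\,d\nu(h),\qquad R_\nu=\min_{K}U_\nu,\qquad J(\nu)=\mathbb E\,\frac1{\max(R_\nu,0)},\tag{2}$$
with $1/0=\infty$. The potential $U_\nu$ is lower semicontinuous, finite a.e., and at least $-\log\kappa$ on $I$. By Assumption 1(a), $R_\nu<\infty$ almost surely.

Every method has associated step-size laws. Factor $P_t(\lambda)=\prod_{j=1}^t(1-h_j\lambda)$ with $h_j\in\mathbb C$, and replace each $h_j$ by its nearest point in $\mathcal S$. Let $\nu_t$ be the empirical law of these points, and set
$$\bar\nu_n=\frac1{b_n}\sum_{t=1}^n\frac{\nu_t}t.\tag{3}$$

## 3. Running-Time Optimality of Polyak Momentum

**Theorem 3.1.** *The functional $J$ has a unique minimizer $\nu^\star$. Every method has cost at least $C^\star:=J(\nu^\star)$. Gradient descent with a suitable deterministic sequence of steps has cost $C^\star$. For every method of cost $C^\star$, the laws $\bar\nu_n$ converge weakly to $\nu^\star$.*

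Call a probability measure $\sigma$ on $I$ a *selection* if
$$\sigma(A)\le\mathbb P(K\cap A\ne\emptyset)\quad\text{for all closed }A\subset I.\tag{4}$$
The law of any random point of $K$ satisfies (4). Artstein (1983) proved the converse, allowing extra randomness in the choice of the point. We use the converse only as an interpretation.

**Theorem 3.2.** *Polyak momentum has cost $1/g$. It is optimal if and only if $\omega$ is a selection. Moreover, for every selection $\sigma$,*
$$C^\star\ge\frac1g\left(\int_I\sqrt{\sigma'\omega'}\,d\lambda\right)^2.\tag{5}$$

For example, Polyak momentum is optimal if $K=I$ almost surely, or if $K$ consists of independent eigenvalues with law $\omega$. It is far from universal, however.

**Corollary 1.**

1. *In finite dimension, if a uniformly chosen eigenvalue of $\boldsymbol H$ has a bounded density, Polyak momentum is not optimal.*
2. *Every step-size law with $U_\nu>0$ on $I$ is the optimal law $\nu^\star$ of some problem satisfying Assumption 1.*

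Thus even gradient descent with constant step $1/L$ is optimal for some gapless problem.

**Remark 1.** The method minimizing the expected error does no better than Polyak momentum. Its polynomials are orthogonal for an a.e. positive weight on $I$, so their roots have the arcsine limit distribution (Erdős & Turán, 1940). Lemma 6.2 and Proposition 7.1 then give $C\ge1/g$.

For halting times, put $\gamma(K)=\sup_\nu\min_K U_\nu$.

**Theorem 3.3.** *In both statements, the infimum is over all methods, which may here depend on $\varepsilon$. It is asymptotically attained by one method that does not.*

1. *As $\varepsilon\to0$, $\inf\mathbb E T_\varepsilon/\Lambda\to\mathbb E[1/\gamma(K)]$. Polyak momentum attains this limit if and only if $K=I$ almost surely.*
2. *In dimension $d$, suppose that $(\lambda_1,\dots,\lambda_d)$ has a joint density and that all $w_i>0$ almost surely. Then*
$$\inf\mathbb E T_\varepsilon\sim d^2\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

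**Remark 2.** The methods of Theorem 3.3 store all gradients and assume exact arithmetic. They determine the complexity of the model and are not meant for practice. Conjugate gradient, which stops after $d$ steps, is outside the model because its coefficients depend on the instance.

## 4. Least Squares with a Random Aspect Ratio

The gain in Corollary 1 may be small. Here is a standard model in which it is large.

Let $\boldsymbol H=\boldsymbol A^\top\boldsymbol A/n$, where $\boldsymbol A$ is an $n\times d$ standard Gaussian matrix independent of the initial error. As $d/n\to r<1$, the measure $\mu_{\boldsymbol H}$ tends to the Marchenko–Pastur law, supported on $[(1-\sqrt r)^2,(1+\sqrt r)^2]$. We work in this limit and let $r$ vary between datasets.

**Theorem 4.1.** *Let $\mu_{\boldsymbol H}$ be the Marchenko–Pastur law with ratio $r$ uniform on $(0,\rho^2)$, so that $\ell=(1-\rho)^2$ and $L=(1+\rho)^2$. As $\kappa\to\infty$,*
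$$C^\star\sim\frac{\log^2\kappa}{\pi}.$$
*Polyak momentum has cost $1/g\sim\sqrt\kappa/2$. Every heavy-ball method with constant parameters has cost at least $c\kappa^{1/4}$, for an absolute constant $c>0$.*

## 5. Proof sketch

Gradient descent with steps distributed as $\nu$ contracts the eigenvalue $\lambda$ at rate $U_\nu(\lambda)$. It therefore needs about $\Lambda/R_\nu$ iterations, which explains $J$.

A general method need not have a rate, since it can favor different instances at different times. We average logarithmically over both time and accuracy. Cauchy–Schwarz then shows that such oscillations cannot lower the cost.

The criterion comes from a conservation law: $\int U_\nu\,d\omega=g$ for every $\nu$. Near the constant potential $g$, this is the only constraint on polynomial perturbations. An instance is as slow as its slowest eigenvalue. Slowing down a set $A$ therefore costs in proportion to $\mathbb P(K\cap A\neq\emptyset)$, and it buys speed in proportion to $\omega(A)$. Comparing the two gives (4).

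## 6. Results on potentials of step-size laws

Put $a_t=-\log e_t$, which is almost surely finite. We parametrize $I$ by
$$\lambda(\theta)=\frac{L+\ell}2-\frac{L-\ell}2\cos\theta=\frac{L-\ell}{4\rho}\,|1-\rho e^{i\theta}|^2,\qquad\theta\in[0,\pi].$$
In this variable, $d\omega=\frac1\pi\big(1+2\sum_{k\ge1}\rho^k\cos k\theta\big)d\theta$, so $\int\cos k\theta\,d\omega=\rho^k$.

**Lemma 6.1.** *Let $\tilde h$ be the point of $\mathcal S$ nearest to $h\in\mathbb C$. Then $|1-h\lambda|\ge|1-\tilde h\lambda|$ on $I$, strictly if $h\notin\mathcal S$. Consequently, if a probability measure $\sigma$ satisfies $\sigma\le M\mu_{\boldsymbol H}$, then*
$$a_t\le t\int U_{\nu_t}\,d\sigma+\tfrac12\log M.\tag{6}$$

*Proof.* We have $|1-h\lambda|=\lambda|1/\lambda-h|$, and $1/\lambda$ lies in the convex set $\mathcal S$. This gives the first claim, and hence $-\log|P_t|\le tU_{\nu_t}$ on $I$. By Jensen's inequality, $e_t^2\ge M^{-1}\exp\big(2\int\log|P_t|\,d\sigma\big)$. □

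**Lemma 6.2.** *For every step-size law, $U_\nu\in L^2(\omega)$ and $\int U_\nu\,d\omega=g$. If $\sum_{k=1}^nk|c_k|\le1$, there is a step-size law with*
$$U_\nu(\lambda(\theta))=g+\sum_{k=1}^nc_k(\rho^k-\cos k\theta).\tag{7}$$
*In particular, the law $\nu^{\rm P}$ of arcsine inverse steps has potential $g$ on $I$.*

*Proof.* Since $|\cos\theta-\cos\varphi|=\frac12|1-e^{i(\theta+\varphi)}||1-e^{i(\theta-\varphi)}|$, we have the classical expansion
$$-\log\left|1-\frac{\lambda(\theta)}{\lambda(\varphi)}\right|=g+2\sum_{k\ge1}\frac{(\cos k\theta-\rho^k)\cos k\varphi}k .$$
It converges in $L^2$ in each variable, uniformly in the other. This gives $U_\nu\in L^2(\omega)$, and integration in $\theta$ gives the mean $g$. For (7), take $h=1/\lambda(\varphi)$, where $\varphi$ has density $\frac1\pi(1-\sum_kkc_k\cos k\varphi)$. □

**Lemma 6.3.**

1. *If $x$ lies in a nondegenerate interval $B\subset I$ and $U_\nu(x)<y$, then $B\cap\{U_\nu<y\}$ has positive measure.*
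2. *If $J(\nu)<\infty$, then $U_\nu>0$ a.e. and $U_\nu\ge0$ everywhere on $I$.*
3. *Let step-size laws $\tau_n$ converge weakly to $\nu$. Along a non-random subsequence, the following holds almost surely. For each $y>R_\nu$ there are $M<\infty$ and a probability measure $\sigma\le M\mu_{\boldsymbol H}$ with $\lim\int U_{\tau_n}d\sigma<y$.*

*Proof.* (1) Let $B_\delta\subset B$ be an interval of length $\delta$ with endpoint $x$. For $r\ne x$, consider the average of $\log(|x-r|/|\lambda-r|)$ over $\lambda\in B_\delta$. It tends to $0$ with $\delta$. It is at most $\log2$ when $|x-r|\ge2\delta$, and at most $1+\log4$ otherwise.

Since $U_\nu(x)<\infty$, the law $\nu$ has no atom at $1/x$. Integrating over $r=1/h$, the reverse Fatou lemma shows that the average of $U_\nu$ over $B_\delta$ is below $y$ for small $\delta$.

(2) Almost surely $U_\nu>0$ on $K$, so $\mu\{U_\nu\le0\}=0$. Apply Assumption 1(a), and then part (1) with $y=0$.

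(3) The map $h\mapsto\log|1-h\,\cdot|$ is continuous from $\mathcal S$ to $L^1(I)$. Hence $U_{\tau_n}\to U_\nu$ in $L^1(I)$. Along a subsequence, convergence is pointwise off a null set $Z$, and almost surely $\mu_{\boldsymbol H}(Z)=0$.

Let $x$ minimize $U_\nu$ on $K$. If $x$ is isolated in $K$, it is an atom of $\mu_{\boldsymbol H}$, so $x\notin Z$ and $\sigma=\delta_x$ works. Otherwise, part (1) and Assumption 1(b) give a set of positive measure on which $U_\nu<y$ and $\mu_{\boldsymbol H}'$ is bounded below. Take $\sigma$ uniform on this set and use $L^1$ convergence. □

**Lemma 6.4.** *For Polyak momentum, $S_\varepsilon/\Lambda$ and $T_\varepsilon/\Lambda$ tend to $1/g$ almost surely and in mean.*

*Proof.* Solving the recurrence gives
$$P_t(\lambda(\theta))=\rho^t\,\frac{\sin(t+1)\theta-\rho\sin t\theta}{\sin\theta}=\rho^t\,\frac{|1-\rho e^{-i\theta}|\,\sin\big((t+1)\theta+\alpha(\theta)\big)}{\sin\theta},$$
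where $\alpha(\theta)=\arg(1-\rho e^{-i\theta})$ is smooth. Thus $e_t\le(2t+1)\rho^t$, which bounds $S_\varepsilon/\Lambda$ uniformly for $\Lambda\ge1$.

The sine in the last numerator has modulus below $t^{-2}$ on a set of measure $O(t^{-2})$. By Borel–Cantelli, $|P_t|^{1/t}\to\rho$ a.e., hence $\mu_{\boldsymbol H}$-a.e. almost surely. Fatou's lemma then gives $a_t/t\to g$, and the claim follows. □

## 7. Asymptotic results on optimal methods

### 7.1. Proof of Theorem 3.1

#### 7.1.1. Lower bound

**Proposition 7.1.** *If $\nu$ is a limit point of the laws $\bar\nu_n$ of a method, then its cost satisfies $C\ge J(\nu)$.*

*Proof.* Assume $C<\infty$. Write $S(\Lambda)$ for $S_{e^{-\Lambda}}$, which is nondecreasing in $\Lambda$, and put
$$X_n=\int_1^nS(\Lambda)\,\frac{d\Lambda}{\Lambda^2}.$$
Then $\limsup\mathbb EX_n/\log n\le C$. Also $t_0=S(1)$ is almost surely finite, and $a_t\ge1$ for $t\ge t_0$.

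Since $S(\Lambda)\ge\#\{t\in[t_0,n]:a_t<\Lambda\}$, integration and Cauchy–Schwarz give
$$X_n+1\ \ge\ \sum_{t=t_0}^n\frac1{a_t}\ \ge\ \frac{\big(\sum_{t=t_0}^n1/t\big)^2}{\sum_{t=t_0}^na_t/t^2}.\tag{8}$$

Restrict $n$ to a subsequence on which $\bar\nu_n\to\nu$ and Lemma 6.3(3) holds. Fix an instance, a number $y>R_\nu$, and the corresponding $\sigma$. We use (6) for $t\ge t_0$, and $U_{\nu_t}\ge-\log\kappa$ for $t<t_0$. For large $n$ this gives
$$\sum_{t=t_0}^n\frac{a_t}{t^2}\le b_n\int U_{\bar\nu_n}d\sigma+O(1)\le y\,b_n .$$
Hence $y>0$, and (8) yields $\liminf X_n/\log n\ge1/y$. Let $y\downarrow R_\nu$ and apply Fatou's lemma. □

#### 7.1.2. Existence and uniqueness of the minimizer

We have $J(\nu^{\rm P})=1/g<\infty$. Take a minimizing sequence $\tau_n\to\nu$. By Lemma 6.3(3), $\limsup R_{\tau_n}\le R_\nu$ almost surely along a subsequence. By Fatou's lemma, $\nu$ is a minimizer.

Suppose that $\nu^1\ne\nu^2$ are both minimizers. The rate $R_\nu$ is concave in $\nu$, and $1/x$ is decreasing and strictly convex. Hence $R_{\nu^1}=R_{\nu^2}$ almost surely. We construct a strictly better law.

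For a measure $\tau$ on $\mathbb C$, put $p_\tau(w)=\int\log|w-h|\,d\tau(h)$, so that $U_\tau(\lambda)=-\log\lambda-p_\tau(1/\lambda)$. The function $p=\max(p_{\nu^1},p_{\nu^2})$ is subharmonic on $\mathbb C$ and equals $\log|w|+o(1)$ at infinity.

By Jensen's formula, the Riesz measure $\tau$ of $p$ has mass one and a finite logarithmic moment (see Ransford, 1995, for these notions). The difference $p-p_\tau$ is harmonic and bounded below, hence constant. Circular means at infinity show that the constant is zero. Thus
$$U_\tau=\min(U_{\nu^1},U_{\nu^2}).$$

If $\tau$ were carried by $\mathcal S$, each $p-p_{\nu^i}$ would be nonnegative and harmonic on the Riemann sphere minus $\mathcal S$, and zero at infinity. Both would vanish identically, forcing $\nu^1=\nu^2$. So $\tau$ has mass outside $\mathcal S$.

Let $\tilde\tau$ be the image of $\tau$ under the projection onto $\mathcal S$. By Lemma 6.1, $U_{\tilde\tau}\ge U_\tau$ on $I$, strictly wherever $U_{\tilde\tau}$ is finite. Evaluating at a minimizer of $U_{\tilde\tau}$ on $K$ gives $R_{\tilde\tau}>R_{\nu^1}$ almost surely. This contradicts minimality.

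By Proposition 7.1 and compactness, every method has $C\ge C^\star$. If $C=C^\star$, then $\nu^\star$ is the only limit point of $\bar\nu_n$.

#### 7.1.3. An optimal schedule

The rate $R_{\nu^\star}$ may come arbitrarily close to zero, so we need an integrable bound on $S_\varepsilon/\Lambda$. Put $Y=1/R_{\nu^\star}$, which is integrable. For $k\ge2$, let
$$\tau_k=(1-\tfrac1k)\nu^\star+\tfrac1k\nu^{\rm P}.$$
By Lemma 6.3(2), $U_{\tau_k}\ge g/k$ on $I$. Also $1/R_{\tau_k}\le2Y$ and $1/R_{\tau_k}\to Y$.

Let $U^M_{\nu}$ denote the potential with the continuous kernel $\min(-\log|1-h\lambda|,M)$. As $M\to\infty$, its minimum over any compact set increases to that of $U_\nu$. By bounded convergence, we can choose $M_k$ large and $\eta_k>0$ small so that $u_k=U^{M_k}_{\tau_k}-2\eta_k$ is positive on $I$, and $Y_k=1/\min_Ku_k$ satisfies
$$\mathbb E\,[Y_k-1/R_{\tau_k}]\le2^{-k}.$$
These differences are nonnegative. Hence $Y_k\to Y$ almost surely, and $\bar Y=\sup_kY_k$ is integrable.

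For each $k$, take a sequence $(h_j^k)_j$ in $\mathcal S$ whose empirical laws tend to $\tau_k$. The averages of the truncated kernel converge uniformly on $I$. So there is $B_k>0$ with
$$-\sum_{j\le n}\log|1-h^k_j\lambda|\ge n\,(u_k(\lambda)+\eta_k)-B_k\qquad(n\ge0,\ \lambda\in I).$$

Run gradient descent in blocks $k=2,3,\dots$, where block $k$ uses the first $\lceil B_{k+1}/\eta_k\rceil$ of these steps. If step $j$ lies in block $k(j)$, then
$$a_t\ge\sum_{j\le t}\frac1{Y_{k(j)}}-B_2 .$$
Therefore $S_\varepsilon\le(\Lambda+B_2)\bar Y+1$ and $\limsup S_\varepsilon/\Lambda\le Y$. The reverse Fatou lemma gives $C\le\mathbb EY=C^\star$. □

### 7.2. Proof of Theorem 3.2 and Corollary 1

Lemma 6.4 gives the cost of Polyak momentum. Let $U=U_{\nu^\star}$, which is nonnegative and has closed sublevel sets. For a selection $\sigma$,
$$C^\star=\int_0^\infty\mathbb P\big(K\cap\{U\le1/s\}\ne\emptyset\big)\,ds\ \ge\ \int\frac{d\sigma}U\ \ge\ \frac{\big(\int\sqrt{\sigma'\omega'}\,d\lambda\big)^2}{\int U\,d\omega}.$$
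With Lemma 6.2, this is (5). If $\omega$ is a selection, it gives $C^\star\ge1/g$.

Conversely, suppose that $\omega(A)>\mathbb P(K\cap A\neq\emptyset)$ for a closed set $A$. For large $n$, the function $\psi=(1-n\operatorname{dist}(\cdot,A))_+$ satisfies
$$\Delta:=\int\psi\,d\omega-\mathbb E\max_K\psi>0.$$
By uniform approximation, the same holds for a polynomial $\psi=c_0+\sum_kc_k\cos k\theta$. For small $\eta>0$, (7) provides a law with
$$U_\nu=g+\eta\Big(\int\psi\,d\omega-\psi\Big).\tag{9}$$
Then $J(\nu)=1/g-\eta\Delta/g^2+O(\eta^2)<1/g$. This proves the theorem.

For Corollary 1(1), take $A=[\ell,\ell+s]$ with $s$ small. Then $\mathbb P(K\cap A\ne\emptyset)=O(s)$ by a union bound, while $\omega(A)\asymp\sqrt s$.

For Corollary 1(2), take $d=1$ and give the eigenvalue the law $U_\nu^2\,d\omega/Z$, where $Z$ normalizes. If $J(\tau)<\infty$, Cauchy–Schwarz gives
$$J(\tau)=\frac1Z\int\frac{U_\nu^2}{U_\tau}\,d\omega\ge\frac{(\int U_\nu\,d\omega)^2}{Z\int U_\tau\,d\omega}=\frac gZ=J(\nu).\qquad\square$$

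### 7.3. Proof of Theorem 3.3

#### 7.3.1. The coefficient of $\log(1/\varepsilon)$

*Upper bound.* Enumerate the nonempty finite lists of steps from a countable dense subset of $\mathcal S$ containing $1/L$. Their empirical laws $\tau_1,\tau_2,\dots$ are weakly dense. The map $\nu\mapsto R_\nu=\sup_M\min_KU_\nu^M$ is lower semicontinuous, so $\sup_kR_{\tau_k}=\gamma(K)$.

When $t$ is an odd multiple of $2^{k-1}$, let $P_t$ be the polynomial of $t$ gradient steps cycling through list $k$. It has degree $t$, so this defines a method. These times have bounded gaps for each $k$. Hence $\limsup T_\varepsilon/\Lambda\le1/R_{\tau_k}$ whenever $R_{\tau_k}>0$.

The list $(1/L)$ bounds $T_\varepsilon/\Lambda$ uniformly. Therefore $\limsup\mathbb ET_\varepsilon/\Lambda\le\mathbb E[1/\gamma(K)]$.

*Lower bound.* If $K$ is finite, then $\gamma(K)=\infty$ and there is nothing to prove. Otherwise let $K'$ be the union of its nondegenerate intervals. Adding small atoms at the reciprocals of the isolated points shows that $\min_{K'}U_\nu\le\gamma(K)$ for every $\nu$.

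Let $P_t$ be the best residual polynomial for this instance. Pass to a subsequence that realizes $\limsup a_t/t$ and on which $\nu_t\to\nu$. Apply (6) with the uniform measures $\sigma$ constructed in Lemma 6.3(3), which require only $L^1$ convergence. This gives
$$\limsup a_t/t\le\min_{K'}U_\nu\le\gamma(K).$$
Hence $T_\varepsilon\ge(1-o(1))\Lambda/\gamma(K)$ on this instance, uniformly over methods. Fatou's lemma concludes.

Finally, $\gamma(I)=g$ by Lemma 6.2. If $K\ne I$, some polynomial has $\int\psi\,d\omega>\max_K\psi$, so $\gamma(K)>g$ by (9). Lemma 6.4 gives the claim about Polyak momentum.

#### 7.3.2. Fixed dimension

*Upper bound.* In phase $k=1,2,\dots$, take a uniform grid of $2^k$ points in $I$. Sweep $k$ times through all $2^{kd}$ tuples $(r_1,\dots,r_d)$ of grid points, using one tuple per iteration. At time $t$, set
$$P_t(\lambda)=\prod_{i=1}^d(1-\lambda/r_i)^{t_i},\qquad\sum_it_i=t,\quad t_i\ge\lfloor t/d\rfloor .$$
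During phase $k$ we have $t\asymp k2^{kd}$. So $\log t\sim kd\log2$, and a sweep lasts $o(t)$ iterations.

At some time in each sweep, every $r_i$ is within $L2^{-k}$ of $\lambda_i$. At that time,
$$e_t\le\kappa^t\,2^{-k\lfloor t/d\rfloor}=\exp\Big(-(1+o(1))\frac{t\log t}{d^2}\Big).$$
Hence $T_\varepsilon\le(1+o(1))\,d^2\Lambda/\log\Lambda$, uniformly over instances.

*Lower bound.* Fix $\eta\in(0,1)$ and let $n=(1-\eta)d^2\Lambda/\log\Lambda$. It suffices to show that $\mathbb P(T_\varepsilon\le n)\to0$ uniformly over methods.

Let $G_\delta$ be the event that the eigenvalues are $\delta$-separated, all $w_i\ge\delta^2$, and the joint density at $(\lambda_1,\dots,\lambda_d)$ is at most $1/\delta$. Then $\mathbb P(G_\delta)\to1$ as $\delta\to0$.

Fix $\delta$ and $t\le n$. By Lemma 6.1, $|P_t(\lambda)|\ge\prod_{j\le t}|1-\lambda/r_j|$ on $I$, for some $r_j\in I$. Cover $I$ by finitely many intervals of length $\delta/4$. On $G_\delta$, the eigenvalue vector lies in one of finitely many boxes $B_1\times\dots\times B_d$ whose sides are at least $\delta/2$ apart.

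Fix such a box. Let $Q_i$ be the monic polynomial whose roots are the $r_j$ at distance less than $\delta/4$ from $B_i$, and let $n_i$ be its degree. Then $\sum n_i\le n$, and $|P_t|\ge c^n|Q_i|$ on $B_i\cap I$, with $c=\min(1,1/L,\delta/(4L))$.

On $G_\delta$, the event $e_t\le\varepsilon$ forces $|P_t(\lambda_i)|\le\varepsilon/\delta$ for all $i$. Therefore
$$|Q_i(\lambda_i)|\le e^{-\Lambda'},\qquad\Lambda'=\Lambda-O(n)=(1-o(1))\Lambda .$$
In particular, every $n_i\ge1$.

By Pólya (1928), a monic polynomial $Q$ of degree $q$ satisfies $|\{x\in\mathbb R:|Q(x)|\le a\}|\le4a^{1/q}$. Since $\sum1/n_i\ge d^2/n$, the successful points of the box have volume at most
$$4^d\exp(-d^2\Lambda'/n)=4^d\Lambda^{-(1-o(1))/(1-\eta)}=o(1/\Lambda).$$
Multiply by the density bound, and sum over the boxes and over $t\le n$. This gives $\mathbb P(\{T_\varepsilon\le n\}\cap G_\delta)\to0$. Let $\delta\to0$. □

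### 7.4. Proof of Theorem 4.1

Put $\delta=1-\rho$ and $D=\log(1/\delta)$. Then $g\sim\delta$, $\sqrt\kappa\sim2/\delta$ and $D\sim\frac12\log\kappa$. The variable $s=\sqrt{\min K}=1-\sqrt r$ has density $2(1-s)/\rho^2$ on $[\delta,1]$.

*Lower bound.* The law of $\min K$ is a selection. In the variable $s=\sqrt\lambda$, the density of $\omega$ is at least $2\delta/(\pi s^2)$. The integral in (5) is invariant under this change of variable, so
$$C^\star\ge\frac{4\delta}{\pi g}\left(\int_\delta^1\frac{\sqrt{1-s}}s\,ds\right)^2\sim\frac4\pi D^2 .$$

*Upper bound.* Apply (7) with $n=\lceil1/\delta\rceil$ and $c_k=1/(b_nk^2)$. Then
$$b_nU_\nu=\sum_{k\le n}\frac{kg-1+e^{-kg}}{k^2}+\sum_{k\le n}\frac{1-\cos k\theta}{k^2}\ \ge\ c\delta+\Big(\frac{\pi\theta}2-\frac{\theta^2}4-2\delta\Big)_+ .$$
For the first sum, $kg\le2$ when $\delta$ is small, so each term is at least $cg^2$. For the second, the full series equals $\pi\theta/2-\theta^2/4$, and its tail is at most $2/n$.

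The right side is nondecreasing on $[0,\pi]$. Since $\lambda(\theta)=\delta^2+4\rho\sin^2(\theta/2)\le(\delta+\theta)^2$, we have $\theta\ge s-\delta$ on $K$. Thus
$$J(\nu)\le\frac{2b_n}{\rho^2}\int_0^1\frac{dy}{c\delta+(\pi y/2-y^2/4-2\delta)_+}.$$
The range $y\le4\delta$ contributes $O(1)$ to the integral. On the rest, the integrand is $2/(\pi y)+O(1+\delta/y^2)$. As $b_n\sim D$, we obtain $J(\nu)\le(1+o(1))\frac4\pi D^2$. This matches the lower bound.

*Constant parameters.* We may assume $h\neq0$. Let $z_1,z_2$ be the roots of $z^2-(1+m-h\lambda)z+m$, and let $\zeta(\lambda)=\max|z_i|$. Neither root is $1$, so the initial state $(P_0,P_{-1})=(1,1)$ is not an eigenvector of the recurrence. Hence $(P_t^2+P_{t+1}^2)^{1/(2t)}\to\zeta$ pointwise. By continuity of $\zeta$ and Fatou's lemma,
$$C\ge\mathbb E\big[1/(-\log\max\nolimits_K\zeta)_+\big].$$
A finite cost forces $\zeta<1$ on $(\ell,L)$. At $\lambda=1$, this gives $|m|<1$ and $0<h<4$.

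If $1-m\le\sqrt\delta$, then $\zeta\ge\sqrt m$ gives $C\ge c\delta^{-1/2}$.

Otherwise, the numbers $1-z_i$ have sum at least $\sqrt\delta$ and product $h\lambda\le4\lambda$. One of them has modulus at most $8\lambda/\sqrt\delta$. For small $\delta$, the event $s\le2\delta$ has probability at least $\delta$, and on it $\max_K\zeta\ge1-32\delta^{3/2}$. Again $C\ge c\delta^{-1/2}\asymp\kappa^{1/4}$. □

## 8. Conclusion and future work

The universality of Polyak momentum depends on what is averaged. For the running time, its optimality is equivalent to one condition on the random spectrum, and any step-size law with positive potential can take its place. For the halting time in fixed dimension, the optimum is universal again, but it is sublinear in $\log(1/\varepsilon)$.

Two questions remain. The first is the best halting time with bounded memory, and in particular for momentum methods. The second is the size of the gain at moderate accuracy, since all our results take $\varepsilon\to0$ with the problem distribution fixed.
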